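\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{First-Order Optimal Trifocal Synchronization and the\\
Three-View Decomposition of the Triangulation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronization methods for structure from motion estimate the relative poses of small groups of cameras and then fit global poses to these estimates. We determine how large the groups must be for this to match bundle adjustment, for calibrated cameras in a nondegenerate scene with small isotropic angular noise. The answer is three. We prove that the weighted least-squares error of intersecting any number of lines in space is exactly a sum of squares of constraints, each involving at most three lines. Given a preliminary reconstruction, this identity supplies weights for which synchronizing trifocal tensors agrees with bundle adjustment to first order and asymptotically attains the Cram\'er--Rao bound. Collinear cameras are allowed, and essential matrices are used only for points seen in just two images. Conversely, no smooth function of estimated essential matrices that is accurate on noiseless data attains the bound once some $k\ge3$ cameras, each with a constant noise level, are the only ones to see $6k-7$ generic points.
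\end{abstract}

\section{Introduction}\label{sec:intro}

Large estimation problems are often solved in two stages. Relative states are first estimated within small groups of nodes, and global states are then fitted to these local summaries. The second stage, called synchronization, no longer looks at the raw data. This makes it easy to distribute, but it can cost accuracy in two ways. A summary may omit information that matters globally. Also, overlapping groups reuse the same measurements, so their errors are correlated, while the usual objectives have one separate term per group. Larger groups should reduce the loss. The basic question about higher-order synchronization is whether they do, and at which order the loss disappears.

In this work, we answer the question for calibrated structure from motion at small noise. Here the local summaries are essential matrices, trifocal tensors or quadrifocal tensors \cite{hz}, and the benchmark is bundle adjustment, the joint maximum likelihood fit of all cameras and points \cite{triggs}. Miao, Lerman and Kileel \cite{mlk} showed that the suitably scaled block tensor of all trifocal tensors has multilinear rank $(6,4,4)$, and built a synchronization method on this fact. Their experiments suggest that triplets can outperform pairs, and they propose quadrifocal tensors as a next step. We show that pairs lose information even at first order, and that properly weighted triplets lose none when the angular noise is isotropic. This is so even if each point is seen by hundreds of cameras.

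\textbf{Directly relevant previous works.}
Most global methods operate on pairs of views; see \cite{survey}. Beyond \cite{mlk}, Duncan and Kileel \cite{dk} develop higher-order synchronization over groups and analyze a message passing algorithm under noise and outliers. Their errors are placed on the relative measurements. Ours are placed on the images, which allows different orders to be compared on the same data.

For exact data, it is classical that the constraints among four or more views follow algebraically from those among two and three \cite{fm,ha}. Structureless bundle adjustment uses this to eliminate the scene points \cite{steffen,indelman,schneider}. To remain optimal under noise, it must account for the joint covariance of the constraints of each point, and this couples all views of the point again. Schneider, Stachniss and F\"orstner \cite{schneider} measure experimentally the accuracy lost by simplifying the rigorous model. Closest to our algorithm is the method of Rupnik and Pierrot-Deseilligny \cite{rupnik}, which weights the relative pose of each triplet by the Hessian of a three-view bundle adjustment and empirically comes close to full bundle adjustment. We adopt the form of their global objective. The new ingredient is the weighting of the points inside each triplet. We know of no earlier proof that some weighting removes the loss.

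Writing a least-squares residual as a sum over small subsets by the Cauchy--Binet formula is also classical, and underlies volume sampling \cite{bt,dw}. For a point in space it gives subsets of four views. Our main theorem lowers four to three. In the terminology of \cite{boman}, it bounds a blockwise factor width.

\textbf{Contribution of this work.}
\begin{itemize}
\item We prove that the weighted least-squares triangulation error of any $k\ge3$ lines, not all parallel, is a sum of positive semidefinite three-view forms (Theorem~\ref{thm:sos}). The identity is exact and needs no genericity.
\item We derive a trifocal synchronization method that matches bundle adjustment to first order, given a preliminary reconstruction of a nondegenerate scene. Under isotropic angular noise it asymptotically attains the Cram\'er--Rao bound (Theorem~\ref{thm:sync}). In the linearized model, a number of constraints linear in the number of observations comes within any prescribed factor of the bound (Proposition~\ref{prop:sparse}).
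\item We prove that smooth pairwise methods fall short of the bound, however they are weighted, whenever there are enough generic tracks through the same $k\ge3$ cameras and the noise level is constant in each image. Eleven three-view tracks are enough (Theorem~\ref{thm:pairs}). We also show that isotropy cannot be dropped from Theorem~\ref{thm:sos}, and bound the cost of ignoring anisotropy (Proposition~\ref{prop:aniso}).
\end{itemize}

\section{Three-view decomposition of the triangulation error}\label{sec:theory}

Section~\ref{sec:background} fixes the model, and Section~\ref{sec:main} states the decomposition.

\subsection{Background}\label{sec:background}

\subsubsection{Cameras and bundle adjustment}

Consider $n$ calibrated cameras with orientations $R_i\in SO(3)$ and distinct centers $c_i\in\R^3$. After fixing the global similarity, we describe their poses by local coordinates $\theta\in\R^{6n-7}$. Camera $i$ sees a point $X$ in the direction
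\[
b_i(\theta,X)=R_i(X-c_i)/\|X-c_i\|.
\]
The scene has finitely many points $X_p$, and $X_p$ is seen by a set $V_p$ of at least two cameras. Its \emph{track} consists of the measured unit vectors $x_{ip}$, $i\in V_p$. Given relative noise levels $s_{ip}>0$, bundle adjustment minimizes
\begin{equation}\label{eq:ba}
\sum_p\sum_{i\in V_p}\|e_{ip}\|^2,\qquad e_{ip}=\bigl(x_{ip}-b_i(\theta,X_p)\bigr)/s_{ip}.
\end{equation}
Stars denote true values. We write $\xi=(\xi_{ip})$ for the residuals at the true scene, and $\hat\theta_{\rm BA}$ for the poses at the local minimizer of \eqref{eq:ba} near the true scene.

We call the noise \emph{isotropic} if, as a parameter $\sigma$ tends to $0$ with the scene fixed, $\xi/\sigma$ converges in law to a standard Gaussian on $\bigoplus_{i,p}(b_{ip}^*)^\perp$. The main example is independent von Mises--Fisher noise of concentration $(\sigma s_{ip})^{-2}$, for which minimizing \eqref{eq:ba} is maximum likelihood estimation.

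Let $J_p$ and $K_p$ be the Jacobians of $(b_i(\theta,X_p)/s_{ip})_{i\in V_p}$ in $\theta$ and in $X_p$ at the true scene. Let $\Pi_p$ be the orthogonal projector onto the orthogonal complement of the range of $K_p$ within $\bigoplus_{i\in V_p}(b_{ip}^*)^\perp$. Stack the $J_p$ into $J$, and let $K$ and $\Pi$ be block diagonal with blocks $K_p$ and $\Pi_p$. The information about the poses that remains after eliminating the points is
\[
\I=J^T\Pi J .
\]
We call the scene \emph{nondegenerate} if
\begin{itemize}
\item[(A1)] no point lies on the line through the centers of two cameras that see it, and
\item[(A2)] $\I$ is invertible.
\end{itemize}
Condition (A2) says that bundle adjustment itself is well posed to first order. Neither condition excludes collinear cameras. In the von Mises--Fisher model, the Cram\'er--Rao bound for $\theta$ is $\sigma^2(\I^{-1}+o(1))$.

\subsubsection{Trifocal tensors and constraints on lines}

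The poses of a set $S$ of at least two cameras, modulo similarities, form a manifold of dimension $6|S|-7$. We write $T_S(\theta)$ for this relative pose in any smooth local coordinates. For a triplet, $T_S\in\R^{11}$ parametrizes the calibrated trifocal tensor up to scale. For a pair, $T_S\in\R^5$ parametrizes the essential matrix. Both appear in the block trifocal tensor, the latter as blocks with a repeated index \cite[Proposition~1]{mlk}.

Now fix nonzero vectors $u_1,\dots,u_k\in\R^3$. A line with direction $u_i$ through a point $Y_i$ is determined by its moment $m_i=Y_i\times u_i\in u_i^\perp$. The \emph{triangulation error} of $k$ such lines $\ell_i$ is the quadratic form
\begin{equation}\label{eq:Q}
Q(m)=\min_{X\in\R^3}\sum_{i=1}^k\|m_i-X\times u_i\|^2
=\min_{X\in\R^3}\sum_{i=1}^k\|u_i\|^2\operatorname{dist}(X,\ell_i)^2 .
\end{equation}
The lengths of the $u_i$ thus encode arbitrary positive weights. A \emph{constraint} on $S\subseteq[k]$ is a linear function of $(m_i)_{i\in S}$ that vanishes whenever those lines are concurrent. For two nonparallel lines, the only constraint up to scale is the epipolar one,
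\[
\varepsilon_{ij}=u_i\cdot m_j+u_j\cdot m_i .
\]
For three pairwise nonparallel lines, the constraints form a three-dimensional space. They are the linearized incidence relations of the trifocal tensor.

\subsection{The decomposition}\label{sec:main}

\begin{theorem}[Three-view decomposition]\label{thm:sos}
Let $k\ge3$, and let $u_1,\dots,u_k\in\R^3$ be nonzero and not all parallel. Then
\[
Q=\sum_{S\subseteq[k],\ |S|=3}Q_S ,
\]
where each $Q_S$ is a sum of squares of constraints on $S$, with coefficients depending only on $u_1,\dots,u_k$.
\end{theorem}

\begin{proof}[Sketch]
In the eigenbasis of $\sum_iu_iu_i^T$, we write $Q$ as a nonnegative combination of explicit sums of squares of two-view and three-view constraints, and of one further form. That form measures how far a velocity field on $k$ points in the plane is from a rigid motion, and it splits into terms on at most four points. We decompose each four-point term among its four triangles, using the derivative of Ptolemy's identity. The only triangles that can receive an indefinite form are the Delaunay triangles, and their edge terms are large enough to compensate. The full proof is in Appendices~\ref{app:plane} and~\ref{app:sos}.
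\end{proof}

For directions in general position, the proof constructs the $Q_S$ with one $3\times3$ eigendecomposition and $O(k^4)$ further operations. In all cases they solve a semidefinite feasibility problem.

Theorem~\ref{thm:sos} applies to location estimation without any linearization. If the orientations are known and $u_i$ is the measured direction of a ray in world coordinates, then $m_i=c_i\times u_i$. Hence the total squared distance from the points to their rays, minimized over the points, is a sum of translation invariant convex quadratics in at most three camera centers each.

For the full problem, we apply the theorem to the linearization of \eqref{eq:ba}. Put $r_i=X_p^*-c_i^*$ and $u_i=r_i/(s_{ip}\|r_i\|^2)$. The map $e_i\mapsto m_i=(R_i^{*T}e_i)\times r_i/\|r_i\|$ is an isometry from $(b_{ip}^*)^\perp$ to $u_i^\perp$, and it sends $K_p\,\delta X$ to $(\delta X\times u_i)_i$. So $e^T\Pi_pe=Q(m)$, and Theorem~\ref{thm:sos} gives
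\begin{equation}\label{eq:split}
\Pi_p=\sum_SF_{S,p},\qquad F_{S,p}\succeq0,\qquad F_{S,p}K_p=0,
\end{equation}
where $F_{S,p}$ is supported on the rows and columns of the triplet $S\subseteq V_p$. If $|V_p|=2$, the sum has the single term $S=V_p$. The same construction can be carried out at any scene near the true one.

\section{Synchronization of weighted trifocal tensors}\label{sec:sync}

The ordinary three-view estimate uses each observation with full weight in every triplet that contains it. We use \eqref{eq:split} to divide the information of each track among its triplets. The $F_{S,p}$ depend on the angles between the rays and on their lengths, so we compute them at a preliminary reconstruction $(\theta^0,X^0)$. This reconstruction may come from the same data.

\subsection{Local estimation}

Fix a triplet $S$, or a pair that has two-view tracks. For a relative pose $T$, let $r_{S,p}(T)$ be the vector of residuals $(e_{ip})_{i\in S}$ at the point minimizing the sum of squared distances to the $|S|$ measured rays. Starting from an estimate $T_S^0$, for example $T_S(\theta^0)$, take one Gauss--Newton step on $\sum_pr_{S,p}^TF_{S,p}r_{S,p}$. With $D_{S,p}$ the Jacobian of $r_{S,p}$ at $T_S^0$, this gives
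\begin{equation}\label{eq:local}
W_S=\sum_pD_{S,p}^TF_{S,p}D_{S,p},\qquad
\hat T_S=T_S^0-W_S^{+}\sum_pD_{S,p}^TF_{S,p}\,r_{S,p}(T_S^0).
\end{equation}
Here $W_S^+$ is the pseudoinverse, so a triplet need not have enough points to determine its tensor. We treat $\hat T_S$ as a coordinate vector. Once the weights and $T_S^0$ are given, \eqref{eq:local} uses only the images in $S$.

\subsection{Synchronization algorithm}

The global step discards the images and the points, and solves
\begin{equation}\label{eq:global}
\min_\theta\ \sum_S\bigl(T_S(\theta)-\hat T_S\bigr)^TW_S\bigl(T_S(\theta)-\hat T_S\bigr).
\end{equation}
Every term is nonnegative, and no term couples two tensors, although their errors are correlated.

\begin{algorithm}[ht]
\caption{Weighted trifocal synchronization}\label{alg:sync}
\begin{algorithmic}
\State \textbf{Input:} tracks $x_{ip}$; noise levels $s_{ip}$; preliminary estimates $(\theta^0,X^0)$ and $T_S^0$
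\State \textbf{Output:} camera poses $\hat\theta$
\For{each track $p$}
\State Compute the weights $F_{S,p}$ in \eqref{eq:split} at $(\theta^0,X_p^0)$
\EndFor
\For{each $S$ with a nonzero weight}
\State Compute $\hat T_S$ and $W_S$ by \eqref{eq:local}
\EndFor
\State $\hat\theta\gets$ the local minimizer of \eqref{eq:global} near $\theta^0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Triplets match bundle adjustment]\label{thm:sync}
Fix a nondegenerate scene. There are a neighborhood $\mathcal N$ of $\theta^*$ and constants $C,\epsilon_0>0$ with the following property. If $\|\xi\|$ and the errors of the preliminary estimates are at most $\epsilon\le\epsilon_0$, then \eqref{eq:global} has a unique minimizer $\hat\theta$ in $\mathcal N$, and
\[
\|\hat\theta-\hat\theta_{\rm BA}\|\le C\epsilon^2 .
\]
In particular, if the noise is isotropic and the preliminary errors are $o_P(\sigma^{1/2})$, then $(\hat\theta-\theta^*)/\sigma$ converges in law to $N(0,\I^{-1})$ as $\sigma\to0$.
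\end{theorem}

\begin{proof}[Sketch]
Since $F_{S,p}$ annihilates motions of the point, it does not matter to first order that each triplet triangulates the point on its own. Summing over $S$ then reproduces the reduced normal equations of bundle adjustment. See Appendix~\ref{app:sync}.
\end{proof}

\subsection{Reducing the number of constraints}

A track of length $k$ meets $\binom k3$ triplets, but few of them are needed. We state this in the \emph{linearized model}, where one observes $y=J\,\delta\theta+K\,\delta X+\sigma g$, with $g$ standard Gaussian on $\bigoplus(b_{ip}^*)^\perp$. There, Algorithm~\ref{alg:sync} with fixed weights summing to $M_p$ minimizes $\sum_p(y_p-J_p\delta\theta)^TM_p(y_p-J_p\delta\theta)$.

\begin{prop}\label{prop:sparse}
Fix a nondegenerate scene and an integer $d\ge2$. One can choose each $M_p$ to be a sum of at most $d(2|V_p|-3)$ squared constraints, each on at most three views, so that the covariance in the linearized model is at most $\bigl(\frac{d+1}{d-1}\bigr)^2\sigma^2\I^{-1}$.
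\end{prop}

The proof, in Appendix~\ref{app:props}, combines Theorem~\ref{thm:sos} with the sparsification theorem of \cite{bss}.

\section{Comparison with two-view and four-view methods}\label{sec:compare}

\subsection{Two views}

A \emph{pairwise estimator} has the form $\hat\theta=\Phi\bigl((\hat T_{ij})_{i<j}\bigr)$, where $\hat T_{ij}\in\R^5$ is a function of the point correspondences between images $i$ and $j$. We require $\Phi$ and the $\hat T_{ij}$ to be differentiable at their noiseless inputs. We also require that, on noiseless data from scenes within distance $\epsilon$ of the true one, $\hat\theta$ returns their poses up to $o(\epsilon)$.

The maps are otherwise arbitrary, and may be designed with knowledge of the true scene. In particular, they may weight every correspondence separately and use the full covariance between different essential matrices.

\begin{theorem}[Pairs lose information]\label{thm:pairs}
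Fix a nondegenerate scene with isotropic noise whose levels $s_{ip}=s_i$ depend only on the camera. Let $V$ be a set of $k\ge3$ cameras, and suppose that $6k-7$ points in general position have $V_p=V$. Then for every pairwise estimator, $(\hat\theta-\theta^*)/\sigma$ converges in law to $N(0,\Sigma)$, where
\[
\Sigma\succeq\I^{-1}\qquad\text{and}\qquad\operatorname{rank}(\Sigma-\I^{-1})\ge k-2 .
\]
\end{theorem}

General position means that the tuple of points avoids a proper algebraic subset, which depends on the cameras and noise levels. The cameras themselves need not be generic.

\begin{proof}[Sketch]
Perturb the observations of these points in a single image. Only $k-1$ essential matrices change, so a pairwise estimator can respond in at most $5(k-1)$ directions. We show that bundle adjustment responds in $6k-7$ directions. See Appendix~\ref{app:pairs}.
\end{proof}

Thus the advantage of triplets is not confined to the familiar collinear case, where essential matrices fail to determine the locations at all.

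\subsection{Four views and anisotropic noise}

Under isotropic noise, Theorem~\ref{thm:sync} leaves no first-order accuracy for quadrifocal tensors to recover. The situation for other noise is as follows. Part (i) is the classical Cauchy--Binet identity.

\begin{prop}\label{prop:aniso}
Replace the $i$-th norm in \eqref{eq:Q} by an arbitrary Euclidean norm on $u_i^\perp$.
\begin{itemize}
\item[(i)] The resulting form is a sum of squares of constraints on at most four views.
\item[(ii)] For $k=4$, there are directions and norms for which three views do not suffice.
\item[(iii)] In the linearized model of a nondegenerate scene, suppose that $g$ has covariance between $I$ and $\kappa I$. Then the isotropic weights \eqref{eq:split} give a covariance at most $(1+\kappa)^2/(4\kappa)$ times the Cram\'er--Rao bound.
\end{itemize}
\end{prop}

For example, noise that is isotropic in the image plane has angular variances in the ratio $\sec^2\phi$ at an angle $\phi$ from the optical axis. For $\phi\le30^\circ$, a suitable choice of the $s_{ip}$ gives $\kappa=4/3$, and the factor in (iii) is $49/48$.

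\section{Conclusion}\label{sec:conclusion}

We proved that the triangulation error of any number of lines is a sum of squares of three-view constraints. For calibrated cameras in a nondegenerate scene with small isotropic angular noise, it follows that weighted trifocal synchronization attains the accuracy of bundle adjustment to first order. Smooth pairwise synchronization does not, once there are enough tracks through the same three or more cameras.

The results have several limitations. The statistical statements are local and asymptotic, and they assume correct matches. Algorithm~\ref{alg:sync} refines a preliminary reconstruction, so it complements global methods such as that of \cite{mlk}, whose convergence we do not address. We report no experiments and make no claim of speed relative to bundle adjustment. It would be useful to find simpler weights, to determine how much anisotropy the exact decomposition tolerates, and to treat line features.

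\appendix
\section{Appendix}

\subsection{A decomposition in the plane}\label{app:plane}

For quadratic forms in $k$ vector variables, let $\K$ be the cone of sums of positive semidefinite forms that each involve at most three of the variables. We use two elementary facts. First, every summand vanishes wherever the sum does. So Theorem~\ref{thm:sos} is the statement $Q\in\K$. Second, $\K$ is closed. Indeed, after collecting the summands by triplet, each is bounded by the sum, so along a convergent sequence of sums they have convergent subsequences.

Let $v_1,\dots,v_k\in\CC$ be fixed points, no three collinear, and let $y_1,\dots,y_k\in\CC=\R^2$ be the variables. Put $v_{ij}=v_i-v_j$. For an edge $e=\{i,j\}$, write
\[
\zeta_e=\frac{y_i-y_j}{v_{ij}}=\eta_e+\ii\,\omega_e ,\qquad \eta_e,\omega_e\in\R .
\]
If $y$ is viewed as a velocity field, then $\eta_e$ and $\omega_e$ are the rates at which $e$ stretches and turns.

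\begin{lemma}\label{lem:four}
Let $k=4$, and let $e'$ denote the edge opposite to $e$. Define
\[
P_{23}=P_{14}=v_{23}v_{14},\qquad P_{13}=P_{24}=v_{31}v_{24},\qquad P_{12}=P_{34}=v_{12}v_{34}.
\]
Then the following form, summed over the three pairs of opposite edges, lies in $\K$:
\[
G=\sum_{\{e,e'\}}|P_e|^2\bigl[\eta_e^2+\eta_{e'}^2+(\omega_e-\omega_{e'})^2\bigr].
\]
\end{lemma}

\begin{proof}
Since $\K$ is closed, we may assume that no vertex of a triangle is collinear with its circumcenter and the fourth point.

\textbf{Step 1: splitting among triangles.}
Ptolemy's identity $P_{23}+P_{13}+P_{12}=0$ holds for all $v$. Differentiating it in the direction $y$ gives $\sum_eP_e\zeta_e=0$, summed over all six edges. For any complex numbers $f_e,h_e$, summing over the four triangles $S$ gives
\[
\sum_S\Bigl(\sum_{e\subset S}f_e\Bigr)\overline{\Bigl(\sum_{e\subset S}h_e\Bigr)}
=\sum_{\{e,e'\}}(f_e-f_{e'})\overline{(h_e-h_{e'})}
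+\Bigl(\sum_ef_e\Bigr)\overline{\Bigl(\sum_eh_e\Bigr)} .
\]
Indeed, equal, adjacent and opposite edges have coefficients $2$, $1$ and $0$ on both sides. Take $f_e=P_e\zeta_e$ and $h_e=\ii P_e\omega_e$, and pass to real parts. We obtain
\begin{equation}\label{eq:Gsplit}
G=\sum_e|P_e|^2\eta_e^2+\sum_SG_S,\qquad
G_S=\re\Bigl[\Bigl(\sum_{e\subset S}P_e\zeta_e\Bigr)\overline{\Bigl(\sum_{e\subset S}\ii P_e\omega_e\Bigr)}\Bigr].
\end{equation}
The form $G_S$ involves only the variables in $S$. We will make it nonnegative by adding shares of the edge terms $|P_e|^2\eta_e^2$ with $e\subset S$.

\textbf{Step 2: a normal form for one triangle.}
Relabeling the points multiplies all $P_e$ by a common sign. Replacing $(v,y)$ by $(\alpha v+\beta,\alpha y)$ multiplies them by $\alpha^2$ and preserves the $\zeta_e$. So, to study one triangle, we may assume that $S=\{1,2,3\}$, that $v_l=e^{2\ii\psi_l}$ for $l\in S$, and that $v_4=-t$ with $t\ge0$.

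Let $(i,j,l)$ run over the cyclic permutations of $(1,2,3)$. Then $P_{ij}=v_{ij}(v_l+t)$, and $v_{ij}v_l=\nu\,\overline{v_{ij}}$ with $\nu=-v_1v_2v_3$. Put $g=\sum v_{ij}\eta_{ij}$. Since $\sum v_{ij}\zeta_{ij}=0$, we have $\sum\ii v_{ij}\omega_{ij}=-g$. Therefore
\[
\sum P_{ij}\eta_{ij}=\nu\bar g+tg,\qquad
\sum\ii P_{ij}\omega_{ij}=\nu\bar g-tg,\qquad
G_S=2|g|^2-2t\re(\nu\bar g^2).
\]
Set $d_l=2\sin(\psi_i-\psi_j)\eta_{ij}$. Then $g=\ii e^{\ii(\psi_1+\psi_2+\psi_3)}\sum d_le^{-\ii\psi_l}$, so $\nu\bar g^2=(\sum d_le^{\ii\psi_l})^2$. It follows that
\begin{align*}
G_S&=2(1-t)\Bigl(\sum d_l\cos\psi_l\Bigr)^2+2(1+t)\Bigl(\sum d_l\sin\psi_l\Bigr)^2,\\
|P_{ij}|^2\eta_{ij}^2&=d_l^2\bigl[(1+t)^2\cos^2\psi_l+(1-t)^2\sin^2\psi_l\bigr].
\end{align*}
If $t\le1$, that is, if the fourth point lies in the closed circumdisk, then $G_S\ge0$ and no share is needed.

If $t>1$, put
\[
a=\frac{t-1}{t+1}\in(0,1),\quad \rho=a(1-a)\le\tfrac14,\quad
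x_l=(t+1)d_l\cos\psi_l,\quad z_l=(t-1)d_l\sin\psi_l .
\]
If $S$ receives the share $\mu_l$ of the edge opposite to vertex $l$, its form becomes
\begin{equation}\label{eq:tri}
\sum_l\mu_l(x_l^2+z_l^2)-\rho\Bigl(\sum_lx_l\Bigr)^2+\frac{1-a}{a^2}\Bigl(\sum_lz_l\Bigr)^2 .
\end{equation}

\textbf{Step 3: points in convex position.}
One pair of opposite angles of the quadrilateral has sum at least $\pi$. Each of these two vertices lies in the closed circumdisk of the other three points. Thus two triangles need no share. The other two have exactly one edge in common, so each can receive the shares $1,1,\frac12$. Then $\sum1/\mu_l=4$, and Cauchy--Schwarz gives $\sum\mu_lx_l^2\ge\frac14(\sum x_l)^2$. So \eqref{eq:tri} is nonnegative.

\textbf{Step 4: one point inside the triangle of the others.}
The outer triangle needs no share. Give each inner triangle all of its outer edge and half of each of its other two edges. Consider an inner triangle with $t>1$, labeled so that $v_3$ is the interior point. Then $\mu=(\frac12,\frac12,1)$.

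By our genericity assumption, $\tau_l=\tan\psi_l$ is finite, and $z_l=a\tau_lx_l$. The line through $v_i$ and $v_j$ is the zero set of $v\mapsto\re(ve^{-\ii(\psi_i+\psi_j)})-\cos(\psi_i-\psi_j)$. Dividing the value of this function at $v_4$ by its value at $v_l$ gives the $l$-th barycentric coordinate of $v_4$:
\[
\frac{(t+1)(1-a\tau_i\tau_j)}{2\cos^2\psi_l\,(\tau_l-\tau_i)(\tau_l-\tau_j)} .
\]
Since $v_3$ is inside the triangle $v_1v_2v_4$, this is negative for $l=1$ and for $l=2$. The products $(\tau_1-\tau_2)(\tau_1-\tau_3)$ and $(\tau_2-\tau_1)(\tau_2-\tau_3)$ have sum $(\tau_1-\tau_2)^2>0$, so one of them is positive. Hence $a\tau_1\tau_3>1$ or $a\tau_2\tau_3>1$. By symmetry assume the first. Then
\begin{equation}\label{eq:sign}
x_1x_3>0\quad\Longrightarrow\quad z_1z_3>a\,x_1x_3 .
\end{equation}

Let $\rho'=\rho/(1-2\rho)\le\frac12$. Since $2+1/\rho'=1/\rho$ and $2+a^2/(1-a)\le2/(1-a)$, Cauchy--Schwarz gives
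\[
\rho\Bigl(\sum x_l\Bigr)^2\le\tfrac12x_2^2+\rho'(x_1+x_3)^2,\qquad
\tfrac12z_2^2+\frac{1-a}{a^2}\Bigl(\sum z_l\Bigr)^2\ge\frac{1-a}2(z_1+z_3)^2 .
\]
Also $\frac12x_1^2+x_3^2-\rho'(x_1+x_3)^2\ge-2\rho'x_1x_3$. So \eqref{eq:tri} is at least
\[
-2\rho'x_1x_3+\tfrac12z_1^2+z_3^2+\frac{1-a}2(z_1+z_3)^2 .
\]
This is nonnegative if $x_1x_3\le0$. Otherwise, the terms in $z$ total at least $(\sqrt2+2(1-a))z_1z_3$, which by \eqref{eq:sign} exceeds $(\sqrt2\,a+2\rho)x_1x_3$. This suffices, because
\[
2\rho'-2\rho=\frac{4\rho^2}{1-2\rho}\le8a\cdot a(1-a)^2\le\frac{32}{27}\,a<\sqrt2\,a .
\]
In both Steps 3 and 4 the shares of each edge total at most $1$, so \eqref{eq:Gsplit} shows that $G\in\K$.
\end{proof}

\begin{lemma}\label{lem:plane}
For any $k\ge3$ and weights $w_i>0$, the form
\[
A_0(y)=\min_{x\in\CC,\ z\in\R}\ \sum_iw_i\,|y_i-x-\ii zv_i|^2
\]
lies in $\K$.
\end{lemma}

\begin{proof}
For $e=\{i,j\}$ put $\pi_e=w_iw_j|v_{ij}|^2$. We use twice the formula for a weighted variance as a sum over pairs. Minimizing over $x$ gives $(\sum w_i)A_0=\min_z\sum_e\pi_e[\eta_e^2+(\omega_e-z)^2]$. Minimizing over $z$ then gives
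\[
\Bigl(\sum_iw_i\Bigr)\Bigl(\sum_e\pi_e\Bigr)A_0
=\sum_e\pi_e^2\eta_e^2+\sum_{\{e,f\}}\pi_e\pi_f\bigl[\eta_e^2+\eta_f^2+(\omega_e-\omega_f)^2\bigr],
\]
where the last sum is over unordered pairs of distinct edges. If $e$ and $f$ meet, their term involves three points. The terms with $e$ and $f$ disjoint group by quadruples. Each quadruple contributes the product of its four weights times the form $G$ of Lemma~\ref{lem:four}.
\end{proof}

\subsection{Proof details for Theorem~\ref{thm:sos}}\label{app:sos}

\begin{proof}
\textbf{Step 1: normalization.}
Extend $Q$ to $(\R^3)^k$ by first projecting each $m_i$ onto $u_i^\perp$. The extension is continuous in $u$, because $\sum_i(\|u_i\|^2I-u_iu_i^T)$ is invertible when the $u_i$ are not all parallel. Since $\K$ is closed, it suffices to treat a dense set of $u$.

We therefore assume that no three $u_i$ are coplanar and that $\sum_iu_iu_i^T$ has distinct eigenvalues. After a rotation of space, this matrix is $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1>\lambda_2>\lambda_3>0$. For $a=1,2,3$, let $\mathbf u_a,\mathbf m_a\in\R^k$ list the $a$-th coordinates of the $u_i$ and of the $m_i$. The $\mathbf u_a$ are orthogonal, with $\|\mathbf u_a\|^2=\lambda_a$. Applying a small common rotation of $\R^k$ to them, we may also assume that $\mathbf u_1$ has no zero entry. Finally, a common rescaling of the $u_i$ leaves $Q$ unchanged, so we may take
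\[
\lambda_1=L,\qquad\lambda_2=\frac{1+x}2,\qquad\lambda_3=\frac{1-x}2,\qquad 0<x<1,\quad L>\frac{1+x}2 .
\]

\textbf{Step 2: coordinates.}
Like $Q$, all the forms introduced below are invariant under $m_i\mapsto m_i+X\times u_i$. So it suffices to compare them when the minimum in \eqref{eq:Q} is at $X=0$, that is, when $\sum u_i\times m_i=0$. In that case the matrix $B_{ab}=\mathbf m_a\cdot\mathbf u_b$ is symmetric. Its trace is $\sum m_i\cdot u_i=0$. Write
\[
\mathbf m_a=\sum_b\frac{B_{ab}}{\lambda_b}\mathbf u_b+\mathbf m_a^\perp,\qquad
h_a=B_{aa},\qquad\gamma_a=\lambda_a\|\mathbf m_a^\perp\|^2,\qquad
\beta_{ab}=\frac{(\lambda_a+\lambda_b)^2}{\lambda_a\lambda_b}B_{ab}^2\quad(a\ne b).
\]
Here $\mathbf m_a^\perp$ is orthogonal to all the $\mathbf u_b$, and $h_1+h_2+h_3=0$. From $Q=\sum_a\|\mathbf m_a\|^2$ we get
\begin{equation}\label{eq:Qcoord}
Q=\sum_a\frac{\gamma_a+h_a^2}{\lambda_a}+\sum_{a<b}\frac{\beta_{ab}}{\lambda_a+\lambda_b}.
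\end{equation}

\textbf{Step 3: four kinds of forms in $\K$.}
The matrix $(\varepsilon_{ij})=\sum_a(\mathbf m_a\mathbf u_a^T+\mathbf u_a\mathbf m_a^T)$ has zero diagonal. Half of its squared Frobenius norm is $\sum_a\lambda_a\|\mathbf m_a\|^2+\operatorname{tr}(B^2)$. Hence
\begin{equation}\label{eq:E}
E:=\sum_{i<j}\varepsilon_{ij}^2=\sum_a(\gamma_a+2h_a^2)+\sum_{a<b}\beta_{ab}.
\end{equation}

Next, with indices modulo $3$, define elements of $\bigwedge^3\R^k$ by
\[
\Omega=\mathbf u_1\wedge\mathbf u_2\wedge\mathbf u_3,\qquad
\Delta_{ab}=\mathbf m_a\wedge\mathbf u_{b+1}\wedge\mathbf u_{b+2}
=\frac{B_{ab}}{\lambda_b}\Omega+\mathbf m_a^\perp\wedge\mathbf u_{b+1}\wedge\mathbf u_{b+2}.
\]
Each coordinate of $\Delta_{ab}$ is a $3\times3$ minor, linear in three of the $m_i$. The substitution $m_i\mapsto m_i+X\times u_i$ adds $([X]_\times)_{ab}\,\Omega$ to $\Delta_{ab}$, where $[X]_\times$ is skew-symmetric. So $\Delta_{aa}$ and $\Delta_{ab}+\Delta_{ba}$ are invariant.

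Put $\Lambda=\|\Omega\|^2=\lambda_1\lambda_2\lambda_3$. The last term in $\Delta_{ab}$ has squared norm $\Lambda\gamma_a/(\lambda_a\lambda_b)$. It is orthogonal to $\Omega$ and to the corresponding terms with a different second index. Therefore, for $a<b$,
\begin{equation}\label{eq:H}
H_{ab}:=\frac{\lambda_a\lambda_b}{\Lambda}\|\Delta_{ab}+\Delta_{ba}\|^2=\beta_{ab}+\gamma_a+\gamma_b ,
\end{equation}
and, for a symmetric $3\times3$ matrix $R$,
\begin{equation}\label{eq:D}
D_R:=\frac1\Lambda\sum_{a,b}R_{ab}\lambda_a\lambda_b\langle\Delta_{aa},\Delta_{bb}\rangle=h^TRh+\sum_aR_{aa}\gamma_a .
\end{equation}
The forms $E$ and $H_{ab}$ lie in $\K$, and so does $D_R$ when $R\succeq0$.

Finally, let $A$ be defined like $Q$, keeping only the second and third coordinates of each $m_i-X\times u_i$:
\[
A=\min_X\ \|\mathbf m_2-X_3\mathbf u_1+X_1\mathbf u_3\|^2+\|\mathbf m_3+X_2\mathbf u_1-X_1\mathbf u_2\|^2 .
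\]
This is the form of Lemma~\ref{lem:plane} with
\[
w_i=u_{i1}^2,\qquad v_i=(u_{i2}+\ii u_{i3})/u_{i1},\qquad y_i=(m_{i2}+\ii m_{i3})/u_{i1},
\]
the variables of minimization being $X_3-\ii X_2$ and $X_1$. No three $v_i$ are collinear, so $A\in\K$. The optimal $X_2$ and $X_3$ remove the components along $\mathbf u_1$, and the optimal $X_1$ is $0$ because $B_{23}=B_{32}$. Using $\lambda_2+\lambda_3=1$, we find
\begin{equation}\label{eq:A}
A=\frac{\gamma_2+h_2^2}{\lambda_2}+\frac{\gamma_3+h_3^2}{\lambda_3}+\beta_{23}.
\end{equation}

\textbf{Step 4: the identity.}
Put $c=L+\lambda_2\lambda_3$, so that $L^2+c=(L+\lambda_2)(L+\lambda_3)$. Let $R=N\tilde RN$, where
\[
N=\operatorname{diag}\Bigl(\sqrt{\lambda_2\lambda_3},\sqrt{\lambda_3/\lambda_2},\sqrt{\lambda_2/\lambda_3}\Bigr),\qquad
\tilde R=\begin{bmatrix}
1+\frac1L&\frac{3+5x}4&\frac{3-5x}4\\[3pt]
\frac{3+5x}4&3L-1&1-L-\frac{x^2}2\\[3pt]
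\frac{3-5x}4&1-L-\frac{x^2}2&3L-1
\end{bmatrix}.
\]
We claim that
\begin{equation}\label{eq:identity}
(L^2+c)\,Q=cE+\lambda_3^2H_{12}+\lambda_2^2H_{13}+(2L-1)H_{23}+(L-1)^2A+D_R .
\end{equation}
Substitute \eqref{eq:Qcoord}--\eqref{eq:A}. The coefficients of $\beta_{12}$, $\beta_{23}$, $\gamma_1$ and $\gamma_2$ agree because, respectively,
\begin{align*}
L+\lambda_3&=c+\lambda_3^2,\\
L^2+c&=c+(2L-1)+(L-1)^2,\\
(L^2+c)/L&=c+\lambda_2^2+\lambda_3^2+\lambda_2\lambda_3(1+1/L),\\
(L^2+c)/\lambda_2&=c+\lambda_3^2+(2L-1)+(L-1)^2/\lambda_2+(3L-1)\lambda_3/\lambda_2 .
\end{align*}
Each of these follows from $\lambda_2+\lambda_3=1$. The coefficients of $\beta_{13}$ and $\gamma_3$ agree by exchanging the indices $2$ and $3$.

In $Q$, $A$ and $D_R$, the coefficient of $h_a^2$ equals that of $\gamma_a$. In $E$ it is twice as large, and in $H_{ab}$ it is zero. So the left side of \eqref{eq:identity} minus the right side is $\sum_a\delta_ah_a^2-2\sum_{a<b}R_{ab}h_ah_b$, where
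\[
\delta_1=\lambda_2^2+\lambda_3^2-c,\qquad\delta_2=\lambda_3^2+2L-1-c,\qquad\delta_3=\lambda_2^2+2L-1-c .
\]
These numbers satisfy
\[
\delta_1+\delta_2=\lambda_3(\lambda_3-4\lambda_2),\qquad
\delta_1+\delta_3=\lambda_2(\lambda_2-4\lambda_3),\qquad
\delta_2+\delta_3=x^2+2L-2 .
\]
In each case $\delta_a+\delta_b=-2R_{ab}$. The difference is therefore $(\sum_a\delta_ah_a)(\sum_ah_a)=0$, which proves \eqref{eq:identity}.

\textbf{Step 5: positivity.}
The scalar coefficients in \eqref{eq:identity} are nonnegative, so it remains to show that $\tilde R\succeq0$. Its lower right $2\times2$ block has eigenvectors $(1,1)$ and $(1,-1)$, with positive eigenvalues $2L-x^2/2$ and $4L-2+x^2/2$. By the Schur complement criterion, we need
\begin{equation}\label{eq:schur}
\frac{9/8}{2L-x^2/2}+\frac{25x^2/8}{4L-2+x^2/2}\le1+\frac1L .
\end{equation}
Since $x^2<L$, the first term is at most $3/(4L)$. If $L\le1$, then $4L-2>2x>2x^2$, so the second term is at most $5/4$. If $L\ge1$, its denominator is at least $x^2(4L-\frac32)\ge\frac52Lx^2$, so it is at most $5/(4L)$. In both cases the second term is at most $1+1/(4L)$. This proves \eqref{eq:schur}, and hence $Q\in\K$.
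\end{proof}

\subsection{Proof details for Theorem~\ref{thm:sync}}\label{app:sync}

\begin{proof}
\textbf{Step 1: a least-squares expansion.}
Suppose that a family of smooth maps $\Psi$ has uniformly bounded first and second derivatives on a fixed ball about $z^*$. Suppose also that $\Psi(z^*)=O(\epsilon)$, and that the least eigenvalue of $Z^TZ$, with $Z=D\Psi(z^*)$, is bounded away from zero. At distance $r$ from $z^*$, the Hessian of $\|\Psi\|^2$ is $2Z^TZ+O(r+\epsilon)$. So for small $\epsilon$ this function is uniformly strongly convex on a smaller fixed ball. Its gradient at $z^*$ is $O(\epsilon)$, so it has a unique minimizer $\hat z$ there, with $\hat z-z^*=O(\epsilon)$. Expanding the stationarity equation gives
\begin{equation}\label{eq:expand}
\hat z-z^*=-(Z^TZ)^{-1}Z^T\Psi(z^*)+O(\epsilon^2).
\end{equation}
Apply this to \eqref{eq:ba}. The Jacobian $-[J\ K]$ is injective by (A1) and (A2), and its range lies in $\bigoplus(b_{ip}^*)^\perp$. Eliminating the points gives
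\begin{equation}\label{eq:baexp}
\hat\theta_{\rm BA}-\theta^*=\I^{-1}J^T\Pi\,\xi+O(\epsilon^2).
\end{equation}

\textbf{Step 2: the synchronization objective.}
Pad $r_{S,p}$ with zeros outside $S$. The sum multiplied by $W_S^+$ in \eqref{eq:local} lies in the range of $W_S$. Completing the square shows that the objective \eqref{eq:global} equals $\|\Psi(\theta)\|^2$ up to an additive constant, where
\[
\Psi_{S,p}(\theta)=F_{S,p}^{1/2}\bigl[r_{S,p}(T_S^0)+D_{S,p}\bigl(T_S(\theta)-T_S^0\bigr)\bigr].
\]
The weights satisfy \eqref{eq:split} at the preliminary reconstruction. Hence
\begin{equation}\label{eq:weights}
0\preceq F_{S,p}\preceq I,\qquad F_{S,p}^{1/2}K_p=O(\epsilon),\qquad\sum_SF_{S,p}=\Pi_p+O(\epsilon).
\end{equation}
We use only these bounds, so the weights need not depend continuously on the preliminary reconstruction.

By (A1), the point triangulated from $S$ is a smooth function of the poses and the observations near the truth. It equals $X_p^*$ at the true poses and noiseless data. So, on the blocks in $S$, the vector $r_{S,p}(T_S(\theta^*))$ equals $\xi_p-K_p\,\delta X+O(\epsilon^2)$ for some $\delta X=O(\epsilon)$. Its derivative in $\theta$ is $-J_p-K_pY+O(\epsilon)$ for some bounded matrix $Y$. Linearizing at $T_S^0$ changes these by $O(\epsilon^2)$ and $O(\epsilon)$, respectively. By \eqref{eq:weights},
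\[
\Psi_{S,p}(\theta^*)=F_{S,p}^{1/2}\xi_p+O(\epsilon^2),\qquad
D\Psi_{S,p}(\theta^*)=-F_{S,p}^{1/2}J_p+O(\epsilon).
\]
Summing over $S$ and $p$ gives $Z^TZ=\I+O(\epsilon)$ and $Z^T\Psi(\theta^*)=-J^T\Pi\xi+O(\epsilon^2)$. By \eqref{eq:expand}, $\hat\theta$ has the same expansion \eqref{eq:baexp} as $\hat\theta_{\rm BA}$.

For the last statement, let $\epsilon$ be the largest of $\|\xi\|$ and the preliminary errors. Then $\epsilon^2=o_P(\sigma)$, and the limiting covariance is $\I^{-1}J^T\Pi J\,\I^{-1}=\I^{-1}$.
\end{proof}

\subsection{Proof details for Theorem~\ref{thm:pairs}}\label{app:pairs}

\begin{proof}
\textbf{Step 1: reduction to a rank computation.}
Let $\mathcal L$ be the derivative of $\hat\theta$ in $\xi$ at $0$, as a map on $\bigoplus(b_{ip}^*)^\perp$. The limit law is $N(0,\mathcal L\mathcal L^T)$. Accuracy on noiseless data gives $\mathcal LJ=I$ and $\mathcal LK=0$, so $\mathcal L\Pi=\mathcal L$. With $\mathcal L_0=\I^{-1}J^T\Pi$, it follows that $\mathcal L\mathcal L_0^T=\I^{-1}$ and
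\[
\Sigma-\I^{-1}=(\mathcal L-\mathcal L_0)(\mathcal L-\mathcal L_0)^T .
\]
Fix $i\in V$, and let $\mathcal X$ be the space of perturbations of the observations of the $6k-7$ points in image $i$. These affect only the $\hat T_{ij}$ with $j\in V\setminus\{i\}$. So $\mathcal L$ has rank at most $5(k-1)$ on $\mathcal X$. Since $(6k-7)-5(k-1)=k-2$, it suffices to show that $\mathcal L_0$ has rank $6k-7$ on $\mathcal X$.

By transposition, this is the rank of $\delta\theta\mapsto((\Pi_pJ_p\,\delta\theta)_i)_p$. An infinitesimal motion of camera $j$ is a velocity field $U_j(X)=\delta c_j+\omega_j\times(X-c_j)$. For a point $X$ seen by $V$, put
\[
r_j=X-c_j,\qquad q_j=r_j\cdot r_j,\qquad M_j=\frac{q_jI-r_jr_j^T}{s_j^2q_j^2}.
\]
The least-squares correction of the point is $\delta X=(\sum_{j\in V}M_j)^{-1}\sum_{j\in V}M_jU_j$. The $i$-th block of $\Pi_pJ_p\,\delta\theta$ vanishes exactly when
\begin{equation}\label{eq:blind}
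M_i\bigl(\delta X-U_i(X)\bigr)=0 .
\end{equation}
This condition is linear in the motion and rational in $X$, and infinitesimal similarities satisfy it.

We show below that a motion of the cameras in $V$ satisfying \eqref{eq:blind} for all $X$ allowed by (A1) is a similarity. Motions modulo similarities form a space of dimension $6k-7$. So we can choose points one at a time, each reducing the space of solutions, until after at most $6k-7$ points it is zero. Having full rank is a Zariski open condition on the points, so the theorem will follow.

\textbf{Step 2: each camera translates along its baseline.}
Subtracting a common rigid motion, assume that $U_i=0$. All indices below range over $V\setminus\{i\}$. Condition \eqref{eq:blind} says that $\delta X$ is a multiple of $r_i$. As $M_ir_i=0$, it implies
\begin{equation}\label{eq:cross}
\Bigl(\sum_jM_jU_j\Bigr)\times\Bigl(\sum_jM_jr_i\Bigr)=0 .
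\end{equation}
This is an identity of rational functions, so it holds on $\CC^3$. The $q_j$ are distinct irreducible polynomials. The diagonal term for $j$ in \eqref{eq:cross} is
\[
M_jU_j\times M_jr_i=\frac{\det(r_j,U_j,r_i)}{s_j^4q_j^3}\,r_j ,
\]
while every other term has a pole of order at most two along $q_j=0$. So $q_j$ divides $\det(r_j,U_j,r_i)$. With $g_j=c_j-c_i\ne0$, we have $r_i=r_j+g_j$ and
\[
\det(r_j,U_j,r_i)=\det(r_j,\delta c_j,g_j)+(g_j\cdot\omega_j)\,q_j-(g_j\cdot r_j)(\omega_j\cdot r_j).
\]
This must be a constant multiple of $q_j$. The part linear in $r_j$ vanishes, so $\delta c_j=\mu_jg_j$ for a scalar $\mu_j$. The last term has rank at most two while $q_j$ has rank three, so $\omega_j=0$.

\textbf{Step 3: the rates $\mu_j$ are equal.}
Put $a_j=M_jr_i=M_jg_j$. Then \eqref{eq:cross} becomes
\begin{equation}\label{eq:cross2}
\sum_{j<l}(\mu_j-\mu_l)\,a_j\times a_l=0 .
\end{equation}
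Fix $j\ne l$. The set $q_j=q_l=0$ is an irreducible complex conic that spans the plane bisecting $c_j$ and $c_l$.

On this conic, $r_j\cdot r_i$ equals the affine function $r_j\cdot g_j$. Its zero plane contains $c_j$ and so is not the bisector. The same holds for $r_l\cdot r_i$. For any other index $t$, the function $q_t$ equals the affine function $q_t-q_j$ on the conic. Its zero plane bisects $c_j$ and $c_t$, and is again a different plane. So there is a point of the conic where none of these functions vanishes.

Multiply \eqref{eq:cross2} by $s_j^2s_l^2q_j^2q_l^2$ and evaluate at that point. Only one term survives:
\[
(\mu_j-\mu_l)(r_j\cdot r_i)(r_l\cdot r_i)\;r_j\times r_l=0 .
\]
Here $r_j\times r_l=r_j\times(c_j-c_l)\ne0$, because a nonzero vector with $r_j\cdot r_j=0$ is not a multiple of a real vector. Thus all $\mu_j$ are equal, and the motion is a dilation about $c_i$.
\end{proof}

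\subsection{Proof details for Propositions~\ref{prop:sparse} and~\ref{prop:aniso}}\label{app:props}

Both proofs use a matrix form of Kantorovich's inequality. Suppose that $\alpha\Pi\preceq M\preceq\beta\Pi$ with $\alpha>0$, and put $Z=J^TMJ$. The estimator with weight $M$ has covariance $\sigma^2Z^{-1}J^TM^2JZ^{-1}$. Since $M^2\preceq(\alpha+\beta)M-\alpha\beta\Pi$,
\begin{equation}\label{eq:kant}
Z^{-1}J^TM^2JZ^{-1}\preceq(\alpha+\beta)Z^{-1}-\alpha\beta Z^{-1}\I Z^{-1}\preceq\frac{(\alpha+\beta)^2}{4\alpha\beta}\,\I^{-1}.
\end{equation}
For the last step, multiply by $\I^{1/2}$ on both sides and maximize $(\alpha+\beta)z-\alpha\beta z^2$ over real $z$.

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Batson, Spielman and Srivastava \cite{bss} prove the following. If $\sum_jf_jf_j^T=I$ on $\R^r$ and $d\ge2$ is an integer, there are $t_j\ge0$, at most $dr$ of them nonzero, with
\[
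(\sqrt d-1)^2I\preceq\sum_jt_jf_jf_j^T\preceq(\sqrt d+1)^2I .
\]
By \eqref{eq:split}, $\Pi_p=\sum_jf_jf_j^T$, where each $f_j$ is a constraint on at most three views. Apply the theorem on the range of $\Pi_p$, which has dimension $2|V_p|-3$. Then use \eqref{eq:kant} with $\alpha=(\sqrt d-1)^2$ and $\beta=(\sqrt d+1)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aniso}]
(i) In orthonormal coordinates for the given norms, the form is $\min_X\|y-ZX\|^2$, where $Z$ is a $2k\times3$ matrix of rank three with two rows per line. This equals $\det([Z\ y]^T[Z\ y])/\det(Z^TZ)$. By Cauchy--Binet, the numerator is the sum of the squared $4\times4$ minors of $[Z\ y]$. Each minor is a constraint on at most four lines.

(ii) Choose four unit vectors $\nu_i$, any three independent, and directions $u_i\perp\nu_i$. Let $\nu_i'$ be a unit vector orthogonal to $u_i$ and $\nu_i$. For $\delta>0$ and lines through the points $Y_i$, consider
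\[
\min_X\sum_{i=1}^4\bigl(\nu_i\cdot(Y_i-X)\bigr)^2+\delta\bigl(\nu_i'\cdot(Y_i-X)\bigr)^2 .
\]
As $\delta\to0$, this converges to $(\sum_i\alpha_i\nu_i\cdot Y_i)^2$, where $\sum\alpha_i\nu_i=0$, $\|\alpha\|=1$, and every $\alpha_i$ is nonzero. Every positive semidefinite summand of a rank-one form is a multiple of it, so the limit is not in $\K$. Since $\K$ is closed, neither is the form for small $\delta$.

(iii) In the linearized model, the estimator is the pose part of ordinary least squares in $(\delta\theta,\delta X)$. Let $\Gamma$ be the covariance of $g$. After whitening, this is weighted least squares with design matrix $\Gamma^{-1/2}[J\ K]$ and weight $\Gamma$. Apply \eqref{eq:kant} to this design matrix, with the identity in place of $\Pi$, $\alpha=1$ and $\beta=\kappa$, and restrict to the pose block.
\end{proof}

\end{document}
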